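# The sharp gap between consecutive ranks of the Lovász theta program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha_k(G)$ be the optimal value of the Lovász semidefinite program of a graph $G$ when its real matrix variable is restricted to rank at most $k$. Burer, Monteiro and Zhang proved that $\alpha_2(G)=\alpha_1(G)=\alpha(G)$, so that the first increase of the rank gains nothing. We determine, up to an absolute constant factor, how much any later increase can gain: the supremum of $\alpha_{k+1}(G)/\alpha_k(G)$ over all finite graphs has order $2^{k/2}/\sqrt{k}$. For every $k\ge 7$ we construct graphs attaining this order on which rank $k$ stays within a constant factor of the stability number, while rank $k+1$ comes within any prescribed relative error of the theta number. The proof gives no bound on the size of these graphs.

**Key words.** maximum stable set – Lovász theta number – low-rank semidefinite programming – orthogonal representation – Funk transform

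## 1. Introduction

Consider a finite simple graph $G=(V,E)$ with stability number $\alpha(G)$. The theta number $\vartheta(G)$ of Lovász [13] is the maximum of $e^TXe$ over the positive semidefinite matrices $X$ of trace one that vanish on the edges of $G$. Writing $X$ as a Gram matrix of vectors in $\mathbb R^k$ gives the *rank-$k$ problem*

$$\alpha_k(G)\equiv\max\Big\{\Big\|\sum_{i\in V}z^i\Big\|^2:\ z^i\in\mathbb R^k,\ \sum_{i\in V}\|z^i\|^2=1,\ z^i\perp z^j\ \ \forall\,(i,j)\in E\Big\}.\tag{1}$$

These values are nondecreasing in $k$ and eventually equal $\vartheta(G)$.

Burer, Monteiro and Zhang [5] showed that $\alpha_1(G)=\alpha_2(G)=\alpha(G)$ and based stable set heuristics on this fact. The second dimension leaves the optimal value unchanged, yet it lets a local method escape from points at which the rank-one method stops. They also asked about higher ranks and observed that $\alpha_3>\alpha_2$ for the pentagon. The gain there is small, since the pentagon has $\vartheta/\alpha=\sqrt5/2$. This leaves room for an approximate version of their theorem at all ranks. Does one more dimension always change the value of (1) by a bounded factor, or at least by a factor polynomial in $k$?

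Earlier work approaches this question from two sides. Ray et al. [16] studied the complex analogue of (1) as a way to certify the dimension of a quantum system, and gave graphs that do so for arbitrarily large dimensions. On the other side, the theorem of Frankl and Wilson [7] implies that $\alpha_k/\alpha$ can be exponential in $k$. That gain could be spread over all the steps, however, and it forces only a constant factor at any one of them. We know of no earlier proof that $\alpha_{k+1}/\alpha_k$ is unbounded.

A related continuous problem, due to Witsenhausen, asks for the largest measure of a spherical set with no orthogonal pair; see [2]. A recent preprint of Ibiapina et al. [10] proves Kalai's conjecture that two opposite caps are optimal. The measure of these caps appears in our answer. We do not use [10], because we must bound all solutions in $\mathbb R^k$ on a finite graph, and not only its stable sets.

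We show that:

(i) $\sup_G\alpha_{k+1}(G)/\alpha_k(G)$ has order $2^{k/2}/\sqrt k$;

(ii) for $k\ge7$, this order is attained by graphs with $\alpha_k=O(\alpha)$ and with $\alpha_{k+1}/\vartheta$ arbitrarily close to one; and

(iii) for $d\ge 8$, there is a finite family of unit vectors in $\mathbb R^d$ in which every subfamily whose orthogonalities can be realized by unit vectors in $\mathbb R^{d-1}$ has relative size $O(\sqrt d\,2^{-d/2})$, and this order is optimal.

Section 2 contains the upper bound, which is elementary. Section 3 defines the graphs and describes their limit. Section 4 analyzes the rank-$k$ problem on these graphs and proves (i)–(iii), and Section 5 has some final remarks. Two calculations are deferred to the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The constant implied by $\ll$ may depend on the dimension $d$.

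## 2. The rank-$k$ problem

We begin with the standard reformulation of (1) in terms of a handle vector [13]. A *partial representation* of $G$ in $\mathbb R^k$ assigns to each vertex $i$ a vector $u^i\in\mathbb R^k$ of length zero or one, with $u^i\perp u^j$ on the edges. It is a *representation* if no $u^i$ is zero.

**Lemma 1.** *The value $\alpha_k(G)$ is the maximum of $\sum_i(w\cdot u^i)^2$ over all unit vectors $w\in\mathbb R^k$ and all partial representations in $\mathbb R^k$. In particular, if an induced subgraph on $m$ vertices has a representation in $\mathbb R^k$, then $\alpha_k(G)\ge m/k$.*

*Proof.* Let $z$ be optimal in (1). Let $w$ and $u^i$ be the directions of $\sum_i z^i$ and $z^i$, with $u^i=0$ if $z^i=0$. Then
$$\alpha_k(G)=\Big(\sum_i\|z^i\|\,w\cdot u^i\Big)^2\le\sum_i(w\cdot u^i)^2.$$
Conversely, given $w$ and $(u^i)$, the vectors $z^i=(w\cdot u^i)u^i$ satisfy
$$\|z^i\|^2=w\cdot z^i=(w\cdot u^i)^2.\tag{2}$$
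Unless they all vanish, they can be rescaled to a feasible point of (1) with value at least $\sum_i(w\cdot u^i)^2$. For the last statement, average over the vectors $w$ of an orthonormal basis. □

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its probability measure, and let $\sigma_d$ be the measure of a cap of angular radius $\pi/4$. For $d\ge2$,
$$\sigma_d\ \ge\ \frac{\int_0^{\pi/4}\sin^{d-2}t\,\cos t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}\ \ge\ c\,\frac{2^{-d/2}}{\sqrt d}.\tag{3}$$
The next lemma is a weighted form of the familiar rounding by a random cap; compare [11].

**Lemma 2.** *Let $d\ge2$. Every graph satisfies $\alpha_d(G)\le 2\alpha(G)/(d\sigma_d)$. If $G$ has a representation in $\mathbb R^d$, then $\alpha(G)\ge\sigma_d|V|$.*

*Proof.* For a partial representation $(u^i)$ and $v\in\mathbb S$, the set $A_v=\{i:v\cdot u^i>1/\sqrt2\}$ is stable. Averaging $|A_v|$ over $v$ proves the second statement.

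For the first, average with the probability density $d\,(w\cdot v)^2$. The mean of $v$ over the cap about a unit vector $u$ is $\lambda u$ with $\lambda\ge1/\sqrt2$. By Jensen's inequality, this cap has probability at least $d\sigma_d(w\cdot u)^2/2$. Hence $\alpha(G)\ge(d\sigma_d/2)\sum_i(w\cdot u^i)^2$, and Lemma 1 applies. □

## 3. The lattice graphs

From now on we fix $d\ge8$ and put $k=d-1$ and $\nu=(d-2)/2$.

Let $\mathcal O=\mathbb Z[(1+\sqrt5)/2]$. Its two real embeddings $a\mapsto a_1,a_2$ identify it with a lattice of covolume $\sqrt5$ in $\mathbb R^2$. The norm is $N(a)=|a_1a_2|$. We use three standard facts:

- Every ideal of $\mathcal O$ is principal.
- Every nonzero ideal has a *balanced* generator $a$, meaning that $c\le|a_1/a_2|\le C$.
- Every nonzero prime ideal has norm at least $4$.

The last fact is the reason for preferring $\mathcal O$ to $\mathbb Z$, where the prime $2$ would cost our argument a factor $\sqrt d$.

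A vector $x\in\mathcal O^d$ has two images $x_1,x_2\in\mathbb R^d$. It is *primitive* if its coordinates generate the unit ideal. For a positive integer $R$, define the graph $G_R$ by
$$V_R\equiv\{x\in\mathcal O^d\text{ primitive}:\ \|x_1\|\le R,\ \|x_2\|\le R\},\qquad x\sim y\iff x\cdot y=0,$$
and let $n_R=|V_R|$. The vectors $x_1/\|x_1\|$ form a representation in $\mathbb R^d$. Lemmas 1 and 2 therefore give
$$\alpha_d(G_R)\ge n_R/d,\qquad \alpha(G_R)\ge\sigma_dn_R.\tag{4}$$
Our main task is to show that $\alpha_{d-1}(G_R)\le C\sigma_dn_R$ for large $R$.

### 3.1. The limit of the graphs

For a prime $\mathfrak p$, let $\mathcal O_{\mathfrak p}$ be the completion of $\mathcal O$, and let $\Pi_{\mathfrak p}=\mathcal O_{\mathfrak p}^d\setminus\mathfrak p\mathcal O_{\mathfrak p}^d$ with its uniform probability measure. The product $\Pi=\prod_{\mathfrak p}\Pi_{\mathfrak p}$ records all residue classes of a primitive vector. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, also with uniform probability measure.

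As $R\to\infty$, the ratio $n_R/R^{2d}$ has a positive limit, and the points
$$\iota_R(x)=(x_1/R,\ x_2/R,\ x),\qquad x\in V_R,$$
become equidistributed in $\mathbb B\times\mathbb B\times\Pi$. Indeed, the lattice points of any fixed residue class are equidistributed, which handles any finite set of primes. Division by a balanced generator shows that a prime $\mathfrak p$ divides $\ll R^{2d}N(\mathfrak p)^{-d}$ of the nonzero vectors in range. The remaining primes are thus negligible, since $\sum N(\mathfrak p)^{-d}$ converges.

To avoid passing repeatedly to subsequences, we fix a nonprincipal ultrafilter on the positive integers and take all limits in $R$ along it. "For most $R$" means for all $R$ in a member of the ultrafilter. We write $\mathbb E$ for the average over $V_R$.

Let $g=(g_R)$ be a sequence of functions $g_R:V_R\to\mathbb R$ with $\mathbb Eg_R^2$ bounded. By equidistribution, the functional $\phi\mapsto\lim\mathbb E[g_R\,(\phi\circ\iota_R)]$ on continuous functions is bounded in the $L^2$ norm. It is therefore represented by some $\tilde g\in L^2(\mathbb B\times\mathbb B\times\Pi)$. Averaging $\tilde g$ over the two radii gives a function $\hat g$ on
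$$\Omega\equiv\mathbb S\times\mathbb S\times\Pi.$$
The map $g\mapsto\hat g$ is linear, preserves order and constants, and satisfies
$$\int\hat g=\lim\mathbb Eg_R,\qquad\|\hat g\|_2^2\le\lim\mathbb Eg_R^2.\tag{5}$$

Two operators describe the edges in the limit. The first is the *Funk transform* $F$, where $Fh(u)$ is the average of $h$ over $\mathbb S\cap u^\perp$. It annihilates spherical harmonics of odd degree and multiplies those of degree $2j$ by
$$f_j=(-1)^j\frac{(1/2)_j}{(\nu+1/2)_j},\tag{6}$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. For $j\ge1$ we have $|f_j|\le1/(d-1)$ and $|f_j|\ll j^{-\nu}$.

The second operator acts on $\Pi$. For $j\ge0$, let $P_{\mathfrak p,j}h(x)$ be the average of $h$ over $\{y\in\Pi_{\mathfrak p}:x\cdot y\equiv0\bmod\mathfrak p^j\}$. Put $p=N(\mathfrak p)$. A change of basis taking $x$ to the first unit vector shows two things. First, for $j\ge1$ this operator has the symmetric kernel
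$$\gamma_{\mathfrak p}^{-1}p^j\,\mathbf 1[x\cdot y\equiv0\bmod\mathfrak p^j],\qquad\gamma_{\mathfrak p}=\frac{1-p^{1-d}}{1-p^{-d}}.\tag{7}$$
Second, $P_{\mathfrak p,j}h=P_{\mathfrak p,i}h$ if $j\ge i$ and $h$ depends only on $y\bmod\mathfrak p^i$.

For an integer $Q\ge1$ with $Q\mathcal O=\prod\mathfrak p^{j(\mathfrak p)}$, let $P_Q=\bigotimes_{\mathfrak p}P_{\mathfrak p,j(\mathfrak p)}$. On every locally constant function, the contractions $P_{L!}$ are eventually constant as $L\to\infty$. They therefore converge strongly on $L^2(\Pi)$ to an operator $P$. Define
$$T\equiv F\otimes F\otimes P.$$
This operator on $L^2(\Omega)$ is self-adjoint and preserves order and constants.

We count edges with the weights $r(x)=\|x_1\|\|x_2\|/R^2\in(0,1]$:
$$e_R(g_R,h_R)\equiv\frac{R^4}{n_R^2}\sum_{x,y\in V_R:\ x\cdot y=0}r(x)r(y)\,g_R(x)h_R(y).$$

**Proposition 1.** *There is $\kappa>0$, depending only on $d$, such that $\lim e_R(g_R,h_R)=\kappa\langle\hat g,T\hat h\rangle$ whenever $\mathbb Eg_R^2$ and $\mathbb Eh_R^2$ are bounded.*

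The proof uses the circle method and is given in Appendix A.

### 3.2. Edges between small sets

Put $D=d-\tfrac12$ and $s=D/(D-1)$. What matters below is that $k<D<d$. We need an $L^s\to L^D$ estimate for $T$. For related estimates on discrete spherical averages, see [12].

**Lemma 3.** *The following statements hold:*

*a) $P$ has norm at most $4^{1-\nu}$ on the functions of mean zero in $L^2(\Pi)$;*

*b) $|\langle g,Th\rangle|\ll\|g\|_s\|h\|_s$ for all bounded $g,h$ on $\Omega$.*

*Proof.* Fix $\mathfrak p$ and write $P_j=P_{\mathfrak p,j}$, so that $P_0$ is the projection onto the constants.

(a): The kernel (7) equals $\gamma_{\mathfrak p}^{-1}\sum_\chi\chi(x\cdot y)$, summed over the additive characters of $\mathcal O/\mathfrak p^j$. Let $Y_j$ be the operator obtained by keeping only the characters that are nontrivial on $\mathfrak p^{j-1}$. For each of these, the matrix $(\chi(x\cdot y))$ indexed by $(\mathcal O/\mathfrak p^j)^d$ is $p^{jd/2}$ times a unitary matrix. Hence
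$$\|Y_j\|_{2\to2}\le\frac{p^j\,p^{-jd/2}}{\gamma_{\mathfrak p}(1-p^{-d})}\le2p^{-j\nu}.$$
We have $P_j-P_{j-1}=Y_j$ for $j\ge2$, and $P_1-P_0=(I-P_0)Y_1(I-P_0)$. Thus
$$\|P_j-P_{j-1}\|_{2\to2}\le2p^{-j\nu}\qquad(j\ge1).\tag{8}$$
Summing and using $p\ge4$ gives $\|P_j-P_0\|_{2\to2}\le4^{1-\nu}<1$. This bound on functions of mean zero passes to the tensor products $P_Q$ and to their limit.

(b): The kernel of $P_j-P_{j-1}$ is at most $2p^j$ in absolute value. Riesz–Thorin interpolation with (8) gives $\|P_j-P_{j-1}\|_{s\to D}\le2p^{j(1-d/D)}$. Therefore
$$\|P_j-P_0\|_{s\to D}\le\eta_{\mathfrak p}\equiv2\sum_{i\ge1}p^{i(1-d/D)}<\infty,$$
and $\|P_j\|_{s\to D}\le1+\eta_{\mathfrak p}$ for all $j$.

All but finitely many primes satisfy $\eta_{\mathfrak p}\le s-1$. For these we use the inequality of Ricard and Xu [17]: on a probability space, for $1<s\le2$, a function $h$ with mean $\bar h$ satisfies
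$$\bar h^2+(s-1)\|h-\bar h\|_s^2\le\|h\|_s^2.$$
Together with the Cauchy–Schwarz inequality, it gives
$$|\langle g,P_jh\rangle|\le|\bar g\bar h|+(s-1)\|g-\bar g\|_s\|h-\bar h\|_s\le\|g\|_s\|h\|_s.$$
Since $s\le D$, Minkowski's integral inequality shows that $L^s\to L^D$ norms are submultiplicative under tensor products. Hence $\|P_Q\|_{s\to D}\ll1$ uniformly in $Q$.

For the sphere we use Busemann's intersection inequality [8, Section 9.4]. It states that, among star bodies $K\subset\mathbb R^d$ of given volume, centered balls maximize $\int_{\mathbb S}\mathrm{vol}_{d-1}(K\cap u^\perp)^d\,du$. Applied to the body with radial function $h^{1/(d-1)}$, it reads $\|Fh\|_d\le\|h\|_{d/(d-1)}$ for positive continuous $h$. By positivity and density this holds for all $h$, so $\|F\|_{s\to D}\le1$. Taking tensor products and letting $Q=L!\to\infty$ proves (b). □

By a *set* we now mean a sequence $A=(A_R)$ with $A_R\subseteq V_R$. Its *density* is $\mu(A)=\lim|A_R|/n_R$. For two sets we put $e(A,B)=\lim e_R(\mathbf 1_{A_R},\mathbf 1_{B_R})$. The function $\hat{\mathbf 1}_A$ has values in $[0,1]$ and integral $\mu(A)$. Proposition 1 and Lemma 3(b) therefore give
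$$e(A,B)\ll\big(\mu(A)\mu(B)\big)^{1-1/D}.\tag{9}$$

## 4. The rank-$k$ problem on the lattice graphs

Let $z=(z_R)$ be any sequence of maps $z_R:V_R\to\mathbb R^k$ such that $z_R(x)\perp z_R(y)$ on the edges of $G_R$. We first show that, because $k<d$, almost all edges are accounted for by mutually orthogonal subspaces, each containing the vectors of a set of positive density. We then prove a spectral bound for solutions with this structure.

### 4.1. The structure of feasible solutions

By a *subspace* we mean a sequence $U=(U_R)$ of linear subspaces of $\mathbb R^k$ of constant dimension. A set $A$ is *generic in $U$* if $z_R(A_R)\subseteq U_R$ and
$$\mu\big(A\cap z^{-1}(U')\big)=0\quad\text{for every proper subspace }U'\text{ of }U.$$
Any subset of such a set is again generic in $U$.

**Lemma 4.** *For every $\eta>0$, there are finitely many disjoint sets, each generic in some subspace, whose union has density at least $1-\eta$.*

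*Proof.* We show by induction on $\dim U$ that a set $A$ with $z(A)\subseteq U$ can be covered, up to any positive density, by finitely many generic subsets. These can then be made disjoint. If $\dim U=0$, then $A$ itself is generic.

Otherwise, consider the sets $A\cap z^{-1}(U')$ with $U'$ a proper subspace of $U$. Let $\lambda$ be the supremum of the densities of their finite unions. Choose such sets $A^1,A^2,\dots$ so that the unions $B^m=A^1\cup\dots\cup A^m$ satisfy $\mu(B^m)\to\lambda$. Let $m(R)$ be the largest $m\le R$ with $|B^m_R|\le(\lambda+1/m)n_R$, and put $B_R=B_R^{m(R)}$.

Each fixed $m$ satisfies this condition for most $R$. Hence $m(R)\to\infty$ along the ultrafilter, $B$ contains each $B^m$ for most $R$, and $\mu(B)=\lambda$. The set $A\setminus B$ is generic in $U$, since otherwise adding one more set to some $B^m$ would give density greater than $\lambda$. Finally, $\mu(B\setminus B^m)\to0$, and the induction hypothesis applies to each of $A^1,\dots,A^m$. □

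The next proposition is the only place where $k<d$ is used. Its proof follows the usual derivation of incidence bounds from space partitions; see [4], where lattice configurations also supply the lower bounds.

We need the cutting lemma [6] in its weighted form [14]. For any $n$ hyperplanes in $\mathbb R^m$, counted with multiplicity, and any $t\ge1$, the space can be covered by $O_m(t^m)$ relatively open convex cells, each crossed by at most $n/t$ of the hyperplanes. Here a hyperplane *crosses* a cell if it meets the cell without containing it.

**Proposition 2.** *Let $A$ be generic in $U$ and let $B$ be generic in $W$. Then $U_R\perp W_R$ for most $R$, or $e(A,B)=0$.*

*Proof.* Suppose that $U_R\not\perp W_R$ for most $R$. Then $U\cap W^\perp$ is a proper subspace of $U$, so the vertices $x\in A$ with $z(x)\perp W$ have density zero. By (9), deleting them does not change $e(A,B)$.

The remaining vectors $z_R(x)$, $x\in A_R$, are nonzero. Rescale them to points of a common affine hyperplane $H_R\cong\mathbb R^{k-1}$ that avoids the origin. For $y\in B_R$, the set $z_R(y)^\perp\cap H_R$ is a hyperplane of $H_R$, is empty, or is all of $H_R$. Fix $t\ge1$ and apply the cutting lemma to those that are hyperplanes.

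Assign each point to one cell containing it. This partitions $A_R$ into parts $A_R^1,\dots,A_R^J$. Allowing empty parts, we may take $J\ll t^{k-1}$ independent of $R$. If $A_R^i$ is nonempty, let $B_R^i$ consist of the $y\in B_R$ for which $z_R(y)^\perp$ meets the $i$-th cell. Otherwise let $B_R^i=\emptyset$. Every edge from $A_R$ to $B_R$ lies in some $A_R^i\times B_R^i$.

We claim that $\mu(B^i)\le1/t$. At most $n_R/t$ members of $B_R^i$ give a hyperplane that crosses the cell. For every other member $y$, the set $z_R(y)^\perp$ contains the cell. Fixing one $x\in A_R^i$, we see that all these vectors $z_R(y)$ lie in $W_R\cap z_R(x)^\perp$. This is a proper subspace of $W_R$ because of the deletion above. As $B$ is generic, these members have density zero, which proves the claim.

Now (9) and Hölder's inequality give
$$e(A,B)\ll\sum_{i=1}^J\Big(\frac{\mu(A^i)}t\Big)^{1-1/D}\le J^{1/D}\,t^{-1+1/D}\ll t^{k/D-1}.$$
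Since $k<D$, letting $t\to\infty$ completes the proof. □

### 4.2. A stronger spectral bound

The spectrum of $F$ yields only the density bound $1/d$, which is the theta bound for the sphere [1]. We improve on it by composing $F$ with a differential operator. Let $\Delta$ be the Laplacian of $\mathbb S$, with the sign chosen so that its eigenvalue in degree $2j$ is $4j(j+\nu)$.

**Lemma 5.** *There is a real polynomial $\Lambda$ of degree at most $\nu/2$ such that $\Lambda(0)=1$ and*
$$\big|\Lambda\big(4j(j+\nu)\big)f_j\big|\le\min\{1,\ C\,2^{-d/2}/\sqrt d\,\}\qquad\forall\,j\ge1.$$

The polynomial is constructed in Appendix B. Define the bounded self-adjoint operators
$$M\equiv\Lambda(\Delta)F,\qquad T'\equiv M\otimes M\otimes P.$$

**Lemma 6.** *The following statements hold:*

*a) $T'1=1$, and the norm $\varepsilon_d$ of $T'$ on functions of mean zero is at most $C2^{-d/2}/\sqrt d$;*

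*b) for every $h\in L^2(\Omega)$, the function $T'h$ vanishes almost everywhere on $\{Th=0\}$.*

*Proof.* (a): Combine Lemmas 5 and 3(a), noting that $4^{1-\nu}=16\cdot2^{-d}$.

(b): First let $h\in L^2(\mathbb S)$. Since $|f_j|\ll j^{-\nu}$, the function $Fh$ has square-integrable weak derivatives of all orders up to $2\deg\Lambda$. The weak first derivatives of a Sobolev function vanish almost everywhere on its zero set [9, Lemma 7.7]. Applying this fact repeatedly in local coordinates, we find that all these derivatives vanish almost everywhere on $\{Fh=0\}$. So does $Mh$.

Now let $h\in L^2(\Omega)$. By Fubini's theorem we may apply this conclusion in each spherical variable in turn. Up to null sets, we obtain
$$\{Th=0\}\subseteq\{(M\otimes F\otimes P)h=0\}\subseteq\{T'h=0\}.\qquad\square$$

We apply the hat operation and the operators to vector-valued functions one coordinate at a time.

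**Proposition 3.** *If $\|z_R(x)\|\le1$ for all $R$ and $x$, then $\|\int\hat z\|^2\le\varepsilon_d\|\hat z\|_2^2$.*

*Proof.* By Lemma 6(a), $\langle\hat z,T'\hat z\rangle\ge\|\int\hat z\|^2-\varepsilon_d\|\hat z\|_2^2$. It suffices to show that the left side is zero.

Fix $\eta>0$ and take sets $A^i$, generic in subspaces $U^i$, as in Lemma 4. Let $a_i=\hat{\mathbf 1}_{A^i}$, and let $\zeta_i$ be the image of $z\mathbf 1_{A^i}$ under the hat operation. Each coordinate of $\zeta_i$ is bounded in absolute value by $a_i$. Also, $\zeta_i$ takes its values in the limit of $U_R^i$ in the compact Grassmannian. Indeed, if $v$ is orthogonal to this limit, then $v\cdot z_R\to0$ uniformly on $A_R^i$.

We claim that $\langle\zeta_i,T'\zeta_j\rangle=0$ for all $i,j$, including $i=j$. If $U_R^i\perp U_R^j$ for most $R$, then $\zeta_i$ and $T'\zeta_j$ take values in orthogonal subspaces, and the claim is clear.

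Otherwise, Propositions 2 and 1 give $\langle a_i,Ta_j\rangle=0$. Both functions are nonnegative, so $Ta_j=0$ almost everywhere on $\{a_i>0\}$. Since $T$ preserves order, $T\zeta_j$ also vanishes there. By Lemma 6(b), so does $T'\zeta_j$. As $\zeta_i$ vanishes outside $\{a_i>0\}$, the claim follows.

Thus $\zeta=\sum_i\zeta_i$ satisfies $\langle\zeta,T'\zeta\rangle=0$. By (5), $\|\hat z-\zeta\|_2^2\le\eta$. Letting $\eta\to0$ finishes the proof. □

### 4.3. The gap between consecutive ranks

We can now estimate the values of (1) on the lattice graphs.

**Theorem 1.** *Let $d\ge8$. As $R\to\infty$ in the ordinary sense,*
$$\limsup\frac{\alpha_{d-1}(G_R)}{n_R}\le C\,\frac{2^{-d/2}}{\sqrt d},\qquad\lim\frac{\alpha_d(G_R)}{n_R}=\lim\frac{\vartheta(G_R)}{n_R}=\frac1d.$$

*Proof.* The ultrafilter was arbitrary, so it suffices to prove the statements along it.

For each $R$, take an optimal handle and partial representation in $\mathbb R^{d-1}$ as in Lemma 1. After a rotation, the handle $w$ does not depend on $R$. Define $z_R$ as in (2), and let $\gamma=\lim\alpha_{d-1}(G_R)/n_R$. By (2) and (5), we have $w\cdot\int\hat z=\gamma$ and $\|\hat z\|_2^2\le\gamma$. Proposition 3 gives $\gamma^2\le\varepsilon_d\gamma$, which proves the first statement.

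By (4), it remains to bound $\vartheta(G_R)$ from above. By (6) and Lemma 3(a), the norm of $T$ on functions of mean zero is at most $\max\{1/(d-1),4^{1-\nu}\}=1/(d-1)$. Hence
$$\Big(\int h\Big)^2\le\frac1d\|h\|_2^2+\frac{d-1}d\langle h,Th\rangle\qquad\forall\,h\in L^2(\Omega).$$
Let $\lambda_R$ be the maximum of
$$(\mathbb Eg)^2-\frac{d-1}{d\kappa}\,e_R(g,g)$$
over all $g:V_R\to\mathbb R$ with $\mathbb Eg^2=1$. Applying (5) and Proposition 1 to a sequence of maximizers gives $\lim\lambda_R\le1/d$.

Now take a feasible point of (1) for $G_R$ in any dimension, and sum the inequality defining $\lambda_R$ over its coordinate functions. The terms $e_R$ add up to zero by the edge constraints. Hence its value is at most $\lambda_Rn_R$, and $\vartheta(G_R)\le\lambda_Rn_R$. □

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following statements hold:*

*a) for every $k\ge1$,*
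$$c\,\frac{2^{k/2}}{\sqrt k}\ \le\ \sup_G\frac{\alpha_{k+1}(G)}{\alpha_k(G)}\ \le\ \sup_G\frac{\alpha_{k+1}(G)}{\alpha(G)}\ \le\ C\,\frac{2^{k/2}}{\sqrt k};$$

*b) for every $k\ge7$ and $\delta>0$, there is a finite graph $G$ with*
$$\alpha_k(G)\le C\alpha(G),\qquad\alpha_{k+1}(G)\ge c\,\frac{2^{k/2}}{\sqrt k}\,\alpha_k(G),\qquad\vartheta(G)\le(1+\delta)\,\alpha_{k+1}(G).$$

*Proof.* For (b), take $G=G_R$ with $d=k+1$ and $R$ large, and use Theorem 1, (3) and (4). This also gives the first inequality of (a) for $k\ge7$. For $k\le6$ that inequality follows from $\alpha_{k+1}\ge\alpha_k$ after decreasing $c$. The second inequality holds because $\alpha_k\ge\alpha$. The third follows from Lemma 2 and (3). □

The theorem has a counterpart that involves no objective function. It says that, in the worst case, coloring is within a constant factor of the best way to save even one dimension.

**Corollary 1.** *Let $d\ge8$. Every graph on $n$ vertices with a representation in $\mathbb R^d$ has a $(d-1)$-colorable induced subgraph on at least $c\sqrt d\,2^{-d/2}n$ vertices. For some such graph, no induced subgraph on more than $C\sqrt d\,2^{-d/2}n$ vertices has a representation in $\mathbb R^{d-1}$.*

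*Proof.* The union of $d-1$ independent random caps of radius $\pi/4$ covers an expected fraction $1-(1-\sigma_d)^{d-1}\ge c\sqrt d\,2^{-d/2}$ of the vertices, and each cap gives a stable set. For the second statement, take $G_R$ with $R$ large and combine Lemma 1 with Theorem 1. □

## 5. Final remarks

The equality $\alpha_2=\alpha_1$ of [5] has no approximate extension to all ranks with a subexponential loss. By Theorem 2(a), the worst gain at a single step is, up to a constant, as large as the worst gain of all the steps up to that point combined. Part (b) shows that the values $\alpha_1,\dots,\alpha_k$ can agree up to a constant factor and still give no useful indication of the next one.

The argument leaves three matters open. It takes a limit in $R$ and so gives no bound on the number of vertices; we do not know whether $2^{O(k)}$ vertices suffice for an exponential gap. Its constants are unspecified, so it does not determine $\sup_G\alpha_3(G)/\alpha(G)$. Finally, the cutting lemma is applied in real space, and we have not treated the complex problem of [16].

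## A. Proof of Proposition 1

We may assume that $\mathbb Eg_R^2\le1$ and $\mathbb Eh_R^2\le1$. Products in $\mathbb R^2$ are taken coordinatewise, and $|\cdot|$ denotes the maximum norm there. Put
$$\psi(\theta)=\exp\big(2\pi i(\theta_1-\theta_2)/\sqrt5\big).$$
One has $\psi(\theta m)=1$ for all $m\in\mathcal O$ exactly when $\theta\in\mathcal O$. Orthogonality of characters gives
$$e_R(g_R,h_R)=\frac{R^4}{\sqrt5}\int_{\mathbb R^2/\mathcal O}\Sigma_R(\theta)\,d\theta,\tag{10}$$
where
$$\Sigma_R(\theta)=\frac1{n_R^2}\sum_{x,y\in V_R}r(x)r(y)g_R(x)h_R(y)\,\psi(\theta\,x\cdot y).$$

We first approximate $\theta$ by a fraction. The lattice $\{(q,\theta q-a):q,a\in\mathcal O\}\subset\mathbb R^4$ has covolume $5$. For $R>1$, Minkowski's theorem gives $q\ne0$ and $a$ with $|q|\le3R$ and $|\theta q-a|\le1/R$. Dividing by a balanced greatest common divisor, we obtain a representation
$$\theta=\frac aq+\frac\beta{R^2},\qquad a,q\text{ coprime},\qquad H_i\equiv|q_i|(1+|\beta_i|)\le CR\quad(i=1,2).\tag{11}$$

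The following estimate is an instance of the double large sieve [3].

**Lemma 7.** *For every representation (11),*
$$|\Sigma_R(\theta)|\ll\big(N(q)(1+|\beta_1|)(1+|\beta_2|)\big)^{-d/2}.$$

*Proof.* Let $Z$ be the matrix $(\psi(\theta uv))$ indexed by $u,v\in\mathcal O$ with $|u|,|v|\le R$. The matrix $(\psi(\theta\,x\cdot y))$ on $V_R$ is a submatrix of $Z^{\otimes d}$. Hence
$$|\Sigma_R(\theta)|\le\|Z\|^d/n_R\ll(\|Z\|/R^2)^d.$$

To bound $\|Z\|$, majorize the range of $u$ by a constant multiple of the weight $\exp(-\pi\|u\|^2/R^2)$, where $\|\cdot\|$ is the Euclidean norm. Expanding the square and using Poisson summation gives
$$\|Z\|^2\ll\sum_{|m|\le2R}\Big|\sum_{u\in\mathcal O}e^{-\pi\|u\|^2/R^2}\psi(\theta um)\Big|=\frac{R^2}{\sqrt5}\sum_{|m|\le2R}\ \sum_{b\in\mathcal O}e^{-\pi R^2\|\theta m-b\|^2/5},$$
where $m$ ranges over $\mathcal O$. Let $\mathcal N$ be the number of pairs $(m,b)\in\mathcal O^2$ with $|m|\le4R$ and $|\theta m-b|\le1/R$. By taking differences, an axis-parallel square of side $1/R$ contains $\theta m-b$ for at most $\mathcal N$ pairs of the last sum. Tiling the plane by such squares gives $\|Z\|^2\ll R^2\mathcal N$.

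For a pair counted by $\mathcal N$, the element
$$am-bq=q(\theta m-b)-m(\theta q-a)$$
of $\mathcal O$ is bounded in both embeddings by (11). It therefore takes $O(1)$ values. Since $a$ and $q$ are coprime, two pairs with the same value differ by $(lq,la)$ for some $l\in\mathcal O$. Here $|lq|\le8R$ and $|l(\theta q-a)|\le2/R$, so $|l_i|H_i\le10R$. It follows that
$$\mathcal N\ll(1+R/H_1)(1+R/H_2)\ll R^2/(H_1H_2).$$
Thus $\|Z\|/R^2\ll(H_1H_2)^{-1/2}$, as required. □

We now complete the proof of Proposition 1.

*Proof.* At most $N(q)$ fractions modulo $\mathcal O$ have denominator ideal $q\mathcal O$, and the sum of $N(q)^{1-d/2}$ over these ideals converges. The bound of Lemma 7 therefore has finite total mass when integrated over $\beta\in\mathbb R^2$ and summed over all fractions modulo $\mathcal O$. Note also that $R^4d\theta=d\beta$.

Fix an integer $L\ge1$, and let $Q=L!$. Every $q$ with $N(q)\le L$ divides $Q$. For large $R$, the regions
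$$\theta=a/Q+\beta/R^2,\qquad a\in\mathcal O/Q\mathcal O,\quad|\beta|\le L,$$
are disjoint, and they satisfy (11) once the fractions are reduced. Restrict the integral (10) to these regions and insert the weight $(1-|\beta_1|/L)(1-|\beta_2|/L)$. By Lemma 7 and dominated convergence, this changes (10), for all large $R$, by at most a quantity that tends to zero as $L\to\infty$.

Define the Fejér kernel
$$\Phi_\lambda(t)=\int_{-\lambda}^{\lambda}(1-|\beta|/\lambda)\,e^{2\pi i\beta t/\sqrt5}\,d\beta=\lambda\Phi_1(\lambda t).$$
It is even and nonnegative, with integral $\sqrt5$. After summing over $a$ and integrating over $\beta$, the modified expression is $5^{-1/2}$ times the average of $g_R(x)h_R(y)$ against the kernel
$$Q^2\,\mathbf 1[x\cdot y\equiv0\bmod Q]\ \prod_{i=1}^2\frac{\|x_i\|\|y_i\|}{R^2}\,\Phi_L\Big(\frac{x_i\cdot y_i}{R^2}\Big).\tag{12}$$
This is a fixed continuous function of $(\iota_R(x),\iota_R(y))$ on a compact space. It is thus a uniform limit of finite sums of products of continuous functions. Hence the average converges in $R$ to the integral of $\tilde g\otimes\tilde h$ against the same kernel.

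It remains to let $L\to\infty$. By (7), the factor before the product in (12) is $\prod_{\mathfrak p\mid Q}\gamma_{\mathfrak p}$ times the kernel of $P_Q$, and these constants have a positive limit. In polar coordinates $x_i/R=\rho u$ and $y_i/R=\rho'u'$, the $i$-th real factor is $\Phi_{L\rho\rho'}(u\cdot u')$.

By the Funk–Hecke formula, the operator on $L^2(\mathbb S)$ with kernel $\Phi_\lambda(u\cdot u')$ has eigenvalue
$$\int_{-1}^1\Phi_\lambda(t)\,g_\ell(t)\,\omega(t)\,dt$$
in degree $\ell$. Here $g_\ell$ is the Gegenbauer polynomial normalized by $g_\ell(1)=1$, so that $|g_\ell|\le1$, and $\omega$ is the bounded continuous density of $u\cdot u'$. These eigenvalues are bounded uniformly in $\lambda$ and $\ell$, and they tend to $\sqrt5\,\omega(0)g_\ell(0)$ as $\lambda\to\infty$. So the operators converge strongly to $\sqrt5\,\omega(0)F$.

For fixed positive radii, the operators with kernel (12) are therefore uniformly bounded and converge strongly to a positive multiple of $T$. The bound and the multiple depend only on $d$. Dominated convergence in the four radii gives the limit $\kappa\langle\hat g,T\hat h\rangle$. □

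## B. Proof of Lemma 5

For $d$ below any absolute bound, we may take $\Lambda=1$ and enlarge $C$. So assume that $d$ is large.

We use Cauchy's beta integral [15, (5.12.5)]. For $a\ge0$ and integers $j\ge0$,
$$I(a,j)\equiv\int_0^{\pi/2}\cos^at\,\cos\big((\nu+2j)t\big)\,dt=\frac{\pi\,\Gamma(a+1)}{2^{a+1}\,\Gamma\big(1+\frac{a+\nu}2+j\big)\,\Gamma\big(1+\frac{a-\nu}2-j\big)}.$$
Let $i\ge0$ be an integer. If $a=\nu-2i$, the integral vanishes unless $i=j=0$, and $I(\nu,0)=\pi2^{-\nu-1}$. If $a=\nu-1-2i$, the reflection formula and (6) show that $I(a,j)$ equals a factor independent of $j$ times
$$f_j\prod_{l=0}^{i-1}\big(j+\tfrac12+l\big)\big(j+\nu-\tfrac12-l\big)=f_j\prod_{l=0}^{i-1}\Big(j(j+\nu)+\big(\tfrac12+l\big)\big(\nu-\tfrac12-l\big)\Big).$$
This is $f_j$ times a polynomial in $j(j+\nu)$ of degree $i<\nu/2$.

Put $m=\lfloor\nu\rfloor-2$ and $b=\nu-1-m\in\{1,\tfrac32\}$. Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and define
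$$p(x)=x^b(x-1)\,\mathcal T_m(2x-1).$$
This is a linear combination of $x^\nu,x^{\nu-1},\dots,x^b$, and the coefficient of $x^\nu$ is $2^{2m-1}$. By the preceding paragraph, there is a polynomial $\Lambda_0$ of degree at most $\nu/2$ such that, for all $j\ge0$,
$$v_j\equiv\int_0^{\pi/2}p(\cos t)\cos\big((\nu+2j)t\big)\,dt=K\,\mathbf 1[j=0]-\Lambda_0\big(4j(j+\nu)\big)f_j,\tag{13}$$
where $K=\pi2^{2m-\nu-2}\ge c\,2^{d/2}$.

We claim that $|v_j|\le C/\sqrt d$ for all $j\ge0$. Let $\varphi(t)=\arccos(2\cos t-1)$, so that $\mathcal T_m(2\cos t-1)=\cos(m\varphi(t))$. On $(0,\pi/2)$,
$$\varphi'(t)=\sqrt{1+\sec t},\qquad\varphi''(t)=\frac{\sec t\,\tan t}{2\sqrt{1+\sec t}}\ge\frac t3.$$
Van der Corput's lemma [18, Chapter VIII] bounds the integral of $e^{i\phi}$ over an interval on which $\phi''\ge\lambda>0$ by $C\lambda^{-1/2}$. Applying it to the phases $m\varphi(t)\pm(\nu+2j)t$ gives
$$\Big|\int_\tau^{\pi/2}\cos\big(m\varphi(t)\big)\cos\big((\nu+2j)t\big)\,dt\Big|\le\frac C{\sqrt{m\tau}}\qquad(0<\tau<\pi/2).$$
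The remaining factor of the integrand in (13) is $(\cos t-1)\cos^bt$. It vanishes at $t=0$, and its derivative is at most $3$ in absolute value. Integration by parts therefore yields
$$|v_j|\le C\int_0^{\pi/2}(m\tau)^{-1/2}\,d\tau\le C/\sqrt d,$$
as claimed.

For large $d$, (13) now gives $\Lambda_0(0)=K-v_0\ge K/2$. The polynomial $\Lambda=\Lambda_0/\Lambda_0(0)$ then satisfies, for all $j\ge1$,
$$\big|\Lambda\big(4j(j+\nu)\big)f_j\big|\le\frac{2|v_j|}K\le C\,\frac{2^{-d/2}}{\sqrt d}\le1.\qquad\square$$
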